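# Simultaneous input & state estimation, unstable zeros and dry spells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous input and state estimation recovers the state of a linear plant with an error that does not depend on the unknown input. The standard algorithms are stable exactly when the plant has no zero on or outside the unit circle. We determine how far this condition can be relaxed for inputs which, like rainfall, are nonnegative and pause from time to time. The input has arbitrary size, but among any $N$ consecutive samples it vanishes at $\ell$ consecutive ones, at unknown times.

For time-invariant plants with Gaussian noise, under the usual observability, reachability and rank assumptions, we give a necessary and sufficient condition for some causal estimator to have bounded mean-square error. Wherever the zeros lie, the condition holds for every $N$ once $\ell$ reaches a finite critical length. For a single input and unstable zeros that are not all real and have distinct moduli, conjugates apart, this length is $\lfloor\pi/\theta\rfloor+2$, where $\theta$ is their least positive argument. Below the critical length and for large $N$, every estimator, even with fixed lag, has worst-case error at least proportional to the input amplitude.

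For single-input plants with generic unstable zeros, none of them positive, we also find the exact exponential rate at which the best valid error bar grows with $N$. For the mean-square error of these plants we give upper and lower rates, each attained by examples.

## 1 Introduction

Simultaneous Input and State Estimation (SISE) filters, which originate with Kitanidis [2] and were developed in [3,4,5], use no model of the unknown input. Abooshahab, Alyaseen, Bitmead and Hovd [1] interpret them as plant inverses and give necessary and sufficient conditions for their stability. These conditions say that the plant has no *unstable zero*, meaning an invariant zero with $|z|\ge1$. The deterministic counterpart is the strong detectability of Hautus [6].

For plants that fail the test, [1] proposes Kalman filtering or inner-outer factorization, and suggests reverse-time inversion when delay is acceptable. Approximate inversion with delay is treated in [7]. These methods give stable recursions, but their errors grow with the input. For unrestricted inputs this is unavoidable.

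The first application named in [1] is the recovery of rainfall from river flow. Rainfall has no convenient model or amplitude bound. It is, however, nonnegative, and it sometimes stops. We ask whether these two facts can replace the condition on the zeros.

Several earlier ideas bear on this question. Inequality constraints are standard in moving-horizon estimation [8]. Inversion has been studied for inputs that are sparse across channels [9] and for periodic inputs [10]. In static inverse problems, nonnegativity alone can identify a vector with enough zero entries [11,12], and that is the mechanism used here. Polynomial multiples with positive coefficients, and the relation of their degree to the arguments of the roots, go back to Poincaré and Curtiss; see [13,14]. They also underlie controllability with positive inputs [15]. Our lower bounds use Le Cam's two-point method, and its version for confidence intervals as in [16]. We know of no earlier stability threshold or error growth rate for the problem below.

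### Contributions & organization

Section 2 states the problem and the standing assumptions. Section 3 gives the exact stability condition over all estimators (Theorem 1) and studies the critical spell length (Theorem 2). The arguments of the zeros now decide stability, and their moduli only sort them into circles.

Section 4 shows, for generic single-input plants without positive unstable zeros, how the moduli return in the size of the error (Theorems 3 and 4). An error can survive several dry spells, so its growth rate is a product of selected moduli. Section 5 gives consequences and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Problem statement

Consider, for $t\ge0$,
$$x_{t+1}=Ax_t+Gd_t+w_t,\qquad y_t=Cx_t+Hd_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$ and unknown deterministic $d_t\in\mathbb R^m$. The vectors $x_0,w_t,v_t$ are independent zero-mean Gaussians, with $\operatorname{cov}w_t=Q$ and $\operatorname{cov}v_t=R$. Write $\mathbf Y^t=\{y_0,\dots,y_t\}$. The following conditions, taken from [1], hold throughout.

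**Assumption 1.** $[A,C]$ is observable, $[A,Q^{1/2}]$ is reachable and $R>0$. Either $\operatorname{rank}H=m$, or $H=0$ and $\operatorname{rank}CG=m$.

In the first case put $(\eta_t,\tilde C,\tilde H)=(y_t,C,H)$, and in the second put $(\eta_t,\tilde C,\tilde H)=(y_{t+1},CA,CG)$. Choose a left inverse $M$ of $\tilde H$ and define
$$F=-M\tilde C,\qquad \bar A=A+GF,\qquad \bar C=\tilde C+\tilde HF.$$
Let $\mathcal V$ be the undetectable subspace of $[\bar A,\bar C]$ and let $Z=\bar A|_{\mathcal V}$. The eigenvalues of $Z$ are the unstable zeros, so SISE is stable exactly when $\mathcal V=\{0\}$.

We have $(C+HF)\mathcal V=0$. In the second case this follows from $\bar C=C\bar A$ and $\bar A\mathcal V=\mathcal V$. Thus, for $\xi\in\mathcal V$, the state $Z^s\xi$ and the *hidden input*
$$u_s=FZ^s\xi,\qquad s\in\mathbb Z,$$
satisfy the noise-free equations with zero output. The pair $[Z,F]$ is observable, since $u\equiv0$ implies $CA^s\xi=0$ for all $s\ge0$.

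For $1\le\ell\le N$, let $\mathcal D(\ell,N)$ consist of the sequences for which each component

- is nonnegative, and
- vanishes at $\ell$ consecutive instants, a *dry spell*, among any $N$ consecutive instants.

We use this definition on any interval of integers. Amplitudes are unrestricted, and different components may be dry at different times. Define
$$\mathcal E(\ell,N)=\inf_{\hat x}\ \sup_{d\in\mathcal D(\ell,N)}\ \sup_{t\ge0}\ \big(\mathbb E|x_t-\hat x_t|^2\big)^{1/2},$$
where $\hat x_t$ is any measurable function of $\mathbf Y^t$. Upper bounds on the state error carry over, up to constants, to the input estimate $\hat d_t=M\eta_t+F\hat x_t$.

## 3 Stability with dry spells

### 3.1 Reverse-time inversion

Write $x_t=\xi_t+\zeta_t$ with $\xi_t\in\mathcal V$ and $\zeta_t\perp\mathcal V$. Set $d_s=0$ for $s<0$. This extends a member of $\mathcal D(\ell,N)$ to a member of $\mathcal D(\ell,N+\ell)$ on $\mathbb Z$.

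**Lemma 1.** *There are linear functions $\hat\zeta_t$ and $\beta_{t,s}$ of $\mathbf Y^t$ such that*
$$d_{t+s}=FZ^s\xi_t+\beta_{t,s}+e_{t,s},\qquad s\le-1.\tag{2}$$
*The errors $\zeta_t-\hat\zeta_t$ and $e_{t,s}$ are zero-mean Gaussian, do not depend on $d$, and have covariances bounded in $t$. If no zero lies on the unit circle, the bound is also uniform in $s$.*

Fix a window length $L$. Each terminal condition $\xi\in\mathcal V$ yields a reconstructed input $(FZ^s\xi+\beta_{t,s})_{s=-L}^{-1}$. We put $\hat x_t=\hat\xi_t+\hat\zeta_t$, where $\hat\xi_t$ minimizes the sup-norm distance from this reconstruction to

- **(E1)** the set $\mathcal D(\ell,N)$, or
- **(E2)** the set of nonnegative sequences.

Estimator (E2) is one linear program, while (E1) takes the best of finitely many. Ties are resolved by taking the least-norm minimizer of the first optimal program. By (2), the optimal distance is at most
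$$\epsilon_t=\max_{-L\le s\le-1}|e_{t,s}|_\infty$$
whenever the true input belongs to the set used.

### 3.2 General case

Say that a sequence *alternates* if, among any $N$ consecutive instants, each component has a run of $\ell$ nonnegative values and a run of $\ell$ nonpositive values. The difference of two members of $\mathcal D(\ell,N)$ alternates. Conversely, the positive and negative parts $u^+,u^-$ of an alternating sequence belong to $\mathcal D(\ell,N)$.

A *tone* is a sequence $g_t=r^{-t}FZ^t\xi$, where $\xi\ne0$ is real and is a sum of eigenvectors of $Z$ whose eigenvalues have a common modulus $r$. Thus a tone is a nonzero real trigonometric sum
$$g_t=\sum_{|z|=r}(z/r)^tg_z,$$
formed from the input directions $g_z$ of the unstable zeros on one circle.

**Theorem 1.** *Subject to Assumption 1, $\mathcal E(\ell,N)<\infty$ if and only if no tone alternates on $\mathbb Z$. In that case (E1), with $L$ sufficiently large, has uniformly bounded mean-square error for $t\ge L$.*

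*If some tone alternates, then for every lag $h\ge0$ there is $c>0$ with the following property. For every $U>0$ and every estimator based on $\mathbf Y^{t+h}$,*
$$\sup_{d\in\mathcal D(\ell,N),\ \|d\|_\infty\le U}\ \sup_t\ \mathbb E|x_t-\hat x_t|^2\ \ge\ cU^2.$$
*The same lower bound holds for estimates of $d_t$.*

There is therefore no intermediate behavior: the best worst-case error is either bounded independently of the amplitude or at least proportional to it. The theorem allows repeated zeros and zeros on the unit circle.

### 3.3 Critical spell length

Let $\ell_*$ be the least $\ell$ such that $\mathcal E(\ell,N)<\infty$ for all $N\ge\ell$. Every larger $\ell$ then has this property too. Put
$$k(0)=0,\qquad k(\pi)=1,\qquad k(\theta)=\lfloor\pi/\theta\rfloor+1\quad(0<\theta<\pi).$$
In the next theorem $z$ ranges over the distinct unstable zeros with $\operatorname{Im}z\ge0$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal V\ne\{0\}$.*

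*(a) The critical length is finite, and*
$$\ell_*\le1+\max_r\sum_{|z|=r}k(\arg z).\tag{3}$$
*If no unstable zero is positive and $\ell$ is at least the right side of (3), then (E2), with $L$ sufficiently large, has bounded mean-square error on $\mathcal D(\ell,N)$.*

*(b) Suppose that $m=1$, or that $\arg z/\pi$ is irrational for every nonreal unstable zero. Then*
$$\ell_*\ge1+\max_zk(\arg z).\tag{4}$$

When only conjugate unstable zeros share a modulus, the bounds coincide. Under the hypothesis of (b), we then have
$$\ell_*=\begin{cases}1,&\text{all unstable zeros are positive},\\ 2,&\text{all are real and at least one is negative},\\ \lfloor\pi/\theta\rfloor+2,&\text{otherwise},\end{cases}$$
where $\theta$ is the least positive argument of an unstable zero. In the last case, the dry spell must outlast half a period of the slowest hidden oscillation.

The restriction on moduli is needed for this formula. For the moving sum $y_t=d_t+\dots+d_{t-b+1}+v_t$, the tones are the nonzero $b$-periodic sequences of mean zero. The tone with period $(1,0,\dots,0,-1)$ has both kinds of run of length $b-1$, and no tone has a run of length $b$. Hence $\ell_*=b$, which exceeds (4) for $b\ge5$.

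## 4 Growth of the error between spells

We now fix $\ell\ge\ell_*$ and let $N$ grow. Constants implied by $\lesssim$ and $\asymp$ may depend on the plant, the covariances and $\ell$, but not on $N$. A *band* is the set of unstable zeros in a closed annulus centered at the origin.

**Assumption 2.**

(i) $m=1$ and $\mathcal V\neq\{0\}$. The unstable zeros are simple, none is positive or on the unit circle, and only conjugates share a modulus.

(ii) For each band, with $b$ zeros say, and all distinct integers $t_1,\dots,t_b$, the $b\times b$ matrix $(z^{t_j})_{z,j}$ is nonsingular.

Condition (ii) excludes countably many proper algebraic sets, so it holds for almost every configuration satisfying (i). It always holds if the zeros are negative. This follows from Descartes' rule for exponential sums: a nonzero combination of $b$ distinct real exponentials has at most $b-1$ real zeros, counted with multiplicity.

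Call a band *pinned* if its zeros are all roots of one nonzero polynomial of degree less than $\ell$ with nonnegative coefficients. This is a linear feasibility test. Since $\ell\ge\ell_*$, the proof of Theorem 2 shows that each single circle is pinned.

Order the moduli as $r_1>\dots>r_K>1$. Working inwards from $r_1$, divide the circles into successive pinned bands $\mathcal G_0,\dots,\mathcal G_J$, making each as large as possible. Let $\rho_j$ be the outer radius of $\mathcal G_j$, and set
$$\Gamma=\rho_0\rho_1\cdots\rho_J,\qquad \Gamma_{\rm e}=\rho_0\rho_2\rho_4\cdots\ \ge\sqrt\Gamma.$$

### 4.1 Error bars

An estimator should report its accuracy correctly even if the expected dry spells fail to arrive. Call a $\mathbf Y^t$-measurable $B_t\in[0,\infty]$ a *valid error bar* for $\hat x_t$ if
$$\mathbb P(|x_t-\hat x_t|\le B_t)\ge0.9$$
for all $t$ and all nonnegative inputs. Let $\mathcal B(\ell,N)$ be the infimum, over estimators with valid error bars, of $\sup_{d\in\mathcal D(\ell,N)}\sup_t\mathbb EB_t$.

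**Theorem 3.** *Subject to Assumptions 1 and 2, for $\ell\ge\ell_*$ and all large $N$,*
$$\Gamma^N\lesssim\mathcal B(\ell,N)\lesssim\Gamma^N\sqrt{\log N}.$$
*Estimator (E2) achieves the upper bound.*

If every spell reset the error, the rate would be $r_1$. This is so when all the unstable zeros form one pinned band. Otherwise, modes of comparable size can combine to stay positive throughout a spell. The error then survives the spell and continues in a faster mode, and each such passage contributes a factor to $\Gamma$.

### 4.2 Mean-square error

**Theorem 4.** *Subject to Assumptions 1 and 2, for $\ell\ge\ell_*$ and all large $N$,*
$$\Gamma_{\rm e}^N\lesssim\mathcal E(\ell,N)\lesssim\Gamma^N\sqrt{\log N}.\tag{5}$$
*Both exponential rates are attained.*

*(a) If all unstable zeros are negative, then $\Gamma=r_1r_\ell r_{2\ell-1}\cdots$, taken over indices up to $K$, and $\mathcal E(\ell,N)\gtrsim\Gamma^N$.*

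*(b) Suppose that the unstable zeros are two conjugate pairs with fixed arguments in $(\pi/3,\pi/2)$, that $r_1/r_2$ is sufficiently large, and that $\ell=6$. Then $\Gamma=r_1r_2$, $\Gamma_{\rm e}=r_1$, and $\mathcal E(6,N)\lesssim r_1^N\sqrt{\log N}$.*

In case (b), the best estimate is exponentially more accurate than any valid error bar can certify.

## 5 Upshots

### 5.1 Nonlinearity and nonnegativity

Suppose that $\mathcal V\ne\{0\}$. The lower bound in Theorem 1 uses the input class only to write a ramped tone as a difference of two admissible inputs. This has two consequences.

(i) *Affine estimators cannot achieve bounded error.* For $N\ge2\ell$, every positive impulse belongs to $\mathcal D(\ell,N)$. An affine estimator with bounded error on this class must therefore have error independent of $d$. The lower-bound argument, applied to any tone and unrestricted inputs, rules this out. This covers the linear filters proposed in [1, Section 5].

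(ii) *Dry spells alone do not suffice.* Allow inputs of either sign and take $N\ge3\ell$. Cut time into blocks of length $\ell$. Every sequence is the difference of one supported on the odd blocks and one supported on the even blocks, and both have the required spells. The lower bound therefore holds however large $\ell$ is.

### 5.2 Sampling zeros

Negative unstable zeros arise under zero-order-hold sampling [17]. A sampled chain of five integrators has zero polynomial $z^4+26z^3+66z^2+26z+1$, with unstable roots near $-23.2$ and $-2.32$. SISE is unstable for this plant at every sampling rate.

For nonnegative inputs, Theorem 2 gives $\ell_*=2$. By Theorem 4(a), the optimal error grows with $N$ at a rate of about $53.9$ for $\ell=2$, and about $23.2$ for every $\ell\ge3$. The error is independent of the input size, but it is small only if the pauses are frequent.

## 6 System inversion and dry spells

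In [1], SISE is an inverse system run forwards, and unstable zeros make it diverge. The unstable part can instead be run backwards, but it then needs a terminal condition which the measurements do not supply. Nonnegativity and dry spells supply that condition exactly when no tone alternates.

This settles the stability question under Assumption 1. The growth results need Assumption 2. We have not determined the exact rate within (5) for every configuration of complex zeros, nor the rates for several inputs or positive unstable zeros.

## 7 Appendix

### Proof of Lemma 1

We have $\eta_t=\tilde Cx_t+\tilde Hd_t+\tilde v_t$, where $\tilde v_t$ is $v_t$ or $Cw_t+v_{t+1}$. Hence
$$\begin{aligned}d_t&=Fx_t+M\eta_t-M\tilde v_t,\\ x_{t+1}&=\bar Ax_t+GM\eta_t+w_t-GM\tilde v_t,\\ (I-\tilde HM)\eta_t&=\bar Cx_t+(I-\tilde HM)\tilde v_t.\end{aligned}$$
Modulo $\mathcal V$, the last two equations form a detectable system with known input. A stable linear observer therefore gives $\hat\zeta_t$ from $\eta_0,\dots,\eta_{t-1}$, with an error that is independent of $d$ and has bounded covariance.

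Substituting $\hat\zeta_t$ for $\zeta_t$ gives
$$\xi_{t+1}=Z\xi_t+a_t+w'_t,\qquad d_t=F\xi_t+b_t+v'_t.\tag{6}$$
Here $a_t,b_t$ are linear in $\eta_0,\dots,\eta_t$. The terms $w'_t,v'_t$ are zero-mean Gaussian, independent of $d$, with bounded covariances. Extend (6) to $t<0$ by setting every term to zero except $w'_{-1}=\xi_0$.

Solving backwards yields (2), with
$$e_{t,s}=v'_{t+s}-F\sum_{j=s}^{-1}Z^{s-j-1}w'_{t+j},$$
and with $\beta_{t,s}$ the same expression in $b$ and $a$. If no zero is on the unit circle, then $\sum_{j\ge1}\|Z^{-j}\|<\infty$, which gives uniformity in $s$. ∎

### A two-point bound

**Lemma 2.** *There are $\sigma_0,c_0>0$, depending only on (1), with the following property. Let $\psi_0,\dots,\psi_T\in\mathcal V$ satisfy $\psi_s=0$ for $s<n$ and*
$$\sigma^2:=\sum_{s=1}^T|\psi_s-Z\psi_{s-1}|^2\le\sigma_0^2.$$
*Let $d'_s-d_s=F\psi_s$ for $s\le T$, and let $t\le T$.*

*(a) Any estimate of $x_t$ from $\mathbf Y^T$ has root-mean-square error at least $(|\psi_t|-c_0\sigma)/3$ under $d$ or under $d'$. For estimates of $d_t$, the bound is $|F\psi_t|/3$.*

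*(b) If $d,d'\ge0$, any valid error bar has $\mathbb EB_t\ge(|\psi_t|-c_0\sigma)/3$ under $d$.*

*Proof.* Drive the noise-free plant from rest with $F\psi_s$, and add the jump $\psi_s-Z\psi_{s-1}$ to the state at time $s$. The state is then $\psi_s$ and the output is zero.

By reachability, each jump can be replaced by process noise in the range of $Q^{1/2}$ over the preceding $n$ steps. This alters the state only at the $n-1$ intermediate times, by at most a constant times the size of the jump. Cancel the resulting output with measurement noise. We obtain a deterministic shift of the standardized noises, of Euclidean norm $O(\sigma)$. Together with the change from $d$ to $d'$, it leaves $\mathbf Y^T$ unchanged and changes $x_t$ by $\psi_t+O(\sigma)$.

Shifting a standard Gaussian vector by $a$ changes its law by at most $|a|/2$ in total variation. For small $\sigma_0$ we can thus couple the two experiments so that, with probability at least $0.9$, their data agree and their states differ by at least $|\psi_t|-c_0\sigma$. On this event the two estimation errors sum to at least that distance, and the two input errors to at least $|F\psi_t|$. This gives (a).

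With probability at least $0.7$, this event occurs and both error bars cover their states. Then $2B_t\ge|\psi_t|-c_0\sigma$, which gives (b). ∎

### Proof of Theorem 1

*Sufficiency.* Let $O_L\xi=(FZ^s\xi)_{s=-L}^{-1}$, and let $\mathcal A_L$ be the closed cone of alternating sequences on $[-L,-1]$. The closed cones $\mathcal K_L=\{\xi\in\mathcal V:O_L\xi\in\mathcal A_L\}$ decrease with $L$. We claim that one of them is $\{0\}$.

If not, compactness of the unit sphere gives $\xi\ne0$ whose hidden input alternates on $(-\infty,-1]$. The Jordan form gives $Z^{-s}\xi=\sum_zz^{-s}P_z(s)$, where the leading coefficient of each nonzero vector polynomial $P_z$ is an eigenvector. Let $r$ be the least modulus present and $q$ the highest degree on that circle. As $s\to\infty$,
$$s^{-q}r^sZ^{-s}\xi=\sum_{|z|=r}(z/r)^{-s}\xi_z+o(1),$$
where each $\xi_z$ is zero or an eigenvector for $z$, and not all are zero.

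By Dirichlet's simultaneous approximation theorem, there are $s_j\to\infty$ with $(z/r)^{s_j}\to1$ for all these $z$. Positive multiples of $Z^{-s_j}\xi$ thus converge to the real nonzero vector $\xi^*=\sum_z\xi_z$. The hidden input of $Z^{-s_j}\xi$ alternates on $(-\infty,s_j-1]$, and alternation on each finite window is a closed condition. Hence the tone $r^{-t}FZ^t\xi^*$ alternates on $\mathbb Z$. This contradiction proves the claim.

Fix $L$ with $\mathcal K_L=\{0\}$. By compactness and homogeneity,
$$\operatorname{dist}_\infty(O_L\xi,\mathcal A_L)\ge c|\xi|$$
for some $c>0$. For $t\ge L$, the reconstructions from $\xi_t$ and $\hat\xi_t$ are each within $\epsilon_t$ of $\mathcal D(\ell,N)$. Their difference $O_L(\hat\xi_t-\xi_t)$ is therefore within $2\epsilon_t$ of $\mathcal A_L$, and $|\hat\xi_t-\xi_t|\le2\epsilon_t/c$. Lemma 1 bounds the mean square.

For the finitely many $t<L$, use $\hat\xi_{t+1}=Z\hat\xi_t+a_t$ with $\hat\xi_0=0$. By (6), its error is independent of $d$ and has finite variance.

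*Necessity.* Let $g_s=r^{-s}FZ^s\xi$ be an alternating tone, shifted so that $g_0\ne0$. The vectors $r^{-s}Z^s\xi$ are bounded. Put $T=t+h$ and
$$\psi_s=c_1U\,\frac{\max(s-n,0)}T\,Z^{s-t}\xi,\qquad0\le s\le T.$$
Choose $c_1>0$, independently of $t$ and $U$, so that $|F\psi_s|\le U$.

Let $d=(F\psi)^-$ and $d'=(F\psi)^+$, extended by zero after $T$. At each instant these are nonnegative multiples of $g^-_{s-t}$ and $g^+_{s-t}$, so both belong to $\mathcal D(\ell,N)$. As $t\to\infty$,
$$\sigma^2=O(U^2/T)\to0,\qquad\psi_t\to c_1U\xi,\qquad F\psi_t\to c_1Ug_0.$$
Lemma 2(a) gives both lower bounds. ∎

### Proof of Theorem 2

(a) For $0<\theta<\pi$, the points $1,e^{\mathrm i\theta},\dots,e^{\mathrm ik(\theta)\theta}$ leave no angular gap as large as $\pi$. The origin is interior to their convex hull, so it is a combination of them with strictly positive weights. Thus $e^{\pm\mathrm i\theta}$ are roots of a polynomial of degree $k(\theta)$ with all coefficients positive. For $\theta=\pi$ use $1+z$.

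Fix a circle and multiply these polynomials over its zeros with $\arg z\in(0,\pi]$. The product $q$ has positive coefficients $q_j$ and degree $\kappa=\sum_{|z|=r}k(\arg z)$. If $g$ is a component of a tone on this circle, with constant term $\bar g$, then
$$\sum_{j=0}^{\kappa}q_jg_{t+j}=q(1)\bar g\qquad\text{for all }t.\tag{7}$$
Suppose that $\ell>\kappa$ and that $g$ alternates. Its two runs give $\bar g\ge0$ and $\bar g\le0$, so $\bar g=0$. By (7), $g$ then vanishes at $\kappa+1$ consecutive instants of the nonnegative run, and hence everywhere. So no tone alternates, and Theorem 1 gives (3).

If no unstable zero is positive, then $\bar g=0$ from the outset, and a nonnegative run alone forces $g=0$. Repeat the sufficiency proof of Theorem 1 with $N+\ell$ in place of $N$, requiring only the nonnegative runs in the definition of $\mathcal A_L$. This closed cone contains every difference of a nonnegative sequence and the true input. The argument therefore bounds the error of (E2).

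(b) Let $\theta\in(0,\pi)$ be the argument of an unstable zero, and let $k=k(\theta)$, so that $(k-1)\theta\le\pi$.

If $\theta/\pi$ is irrational, each nonzero component of a corresponding tone is a multiple of some $\sin(\theta t+\phi)$. This sinusoid starts a positive run of length $k$ whenever its phase lies in the nonempty arc $(0,\pi-(k-1)\theta)$. It starts a negative run whenever its phase lies in the opposite arc. An irrational rotation visits every open arc with bounded gaps.

If $\theta/\pi$ is rational and $m=1$, use the periodic tone $\sin\theta t$. It is nonnegative on $[0,k-1]$ and nonpositive on $[1-k,0]$. A negative zero gives a tone $(-1)^tg_0$, which has both kinds of run of length one.

In each case a tone alternates for $\ell=k$ and large $N$. Theorem 1 gives (4). ∎

### Proof of Theorem 3

Let $z_i=r_i\omega_i$ be the zero on the $i$th circle with $\operatorname{Im}z_i\ge0$. By observability of $[Z,F]$, the hidden inputs are exactly
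$$u_s=FZ^s\xi=\sum_i\operatorname{Re}(c_iz_i^s),$$
with $c_i$ real when $z_i$ is real. Writing $\alpha_i(s)=|c_i|r_i^s$, we have $|Z^s\xi|\asymp\max_i\alpha_i(s)$. We identify bands with sets of indices. Let $i_j$ be the first index in $\mathcal G_j$, so that $\rho_j=r_{i_j}$.

*Runs in a band.* Gordan's theorem states that, for a real matrix $O$, exactly one of the systems $Oc>0$ and $q^TO=0$, $q\ge0$, $q\ne0$ is solvable. Hence a band that is not pinned has a hidden input strictly positive on $[0,\ell-1]$.

A pinned band has no nonzero hidden input that is nonnegative there. To see this, let $q$ be its polynomial and $b$ its number of zeros. Since $\sum_tq_tu_t=0$, such an input vanishes on the support of $q$. By Assumption 2(ii), this support has more than $b$ elements, and the same assumption forces $u=0$.

By compactness there is therefore $\kappa\ge1$ such that, whenever $u\ge-\epsilon$ on $[s,s+\ell-1]$,
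$$\max_{i\in\mathcal G_j}\alpha_i(s)\le\kappa\max\{\epsilon,\ \alpha_i(s):i\notin\mathcal G_j\}\qquad\text{for all }j.\tag{8}$$
Put $r_{K+1}=1$ and $\tau=\max_ir_{i+1}/r_i<1$.

*Upper bound.* Choose an integer $W$ with $\kappa^2\tau^W<1$. Put $N'=N+\ell+W$ and $L=(J+1)N'$. Let $d\in\mathcal D(\ell,N)$ and $\epsilon>0$. Suppose that $u_s\ge-\epsilon$ whenever $-L\le s\le-1$ and $d_{t+s}=0$. We claim that
$$|\xi|\lesssim\Gamma^N\epsilon.\tag{9}$$

Set $s_0=0$. Choose successively $s_1,\dots,s_{J+1}$ so that each $t+s_j$ starts a dry spell and $W+\ell\le s_j-s_{j+1}\le N'$. Define
$$\mu_j(s)=\max\{\epsilon,\ \alpha_i(s):i\ge i_j\},\qquad\mu_{J+1}(s)=\epsilon.$$
Then
$$\mu_j(s_j)\le\rho_j^{\,s_j-s_{j+1}}\mu_j(s_{j+1}).\tag{10}$$

We show by induction that $\mu_0(s_j)\le\kappa\mu_j(s_j)$. This is trivial for $j=0$. If it holds for $j\le J$, then for $i<i_j$, inequality (10) gives
$$\alpha_i(s_{j+1})\le\kappa(\rho_j/r_i)^{s_j-s_{j+1}}\mu_j(s_{j+1})<\mu_j(s_{j+1})/\kappa.$$
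Thus $\mu_0=\mu_j$ at $s_{j+1}$. At that instant, (8) gives $\mu_j\le\kappa\max\{\mu_{j+1},\alpha_i:i<i_j\}$. The strict inequality above excludes the terms $\alpha_i$, so
$$\mu_j(s_{j+1})\le\kappa\mu_{j+1}(s_{j+1}).$$
This completes the induction. Combining the last inequality with (10) for $j=0,\dots,J$ gives $\mu_0(0)\le\kappa^{J+1}\Gamma^{N'}\epsilon$, which proves (9).

By Lemma 1 and the Gaussian union bound, $\mathbb E\epsilon_t^2\lesssim\log N$. If $\xi$ has (E2) objective at most $\bar\epsilon$, then (2) gives $FZ^s(\xi-\xi_t)\ge-\bar\epsilon-\epsilon_t$ at dry instants. So by (9),
$$|\xi-\xi_t|\lesssim\Gamma^N(\bar\epsilon+\epsilon_t).\tag{11}$$

Choose $\bar\epsilon\lesssim\sqrt{\log N}$ with $\mathbb P(\epsilon_t>\bar\epsilon)\le0.05$, and a constant $c$ with $\mathbb P(|\zeta_t-\hat\zeta_t|>c)\le0.05$. Let $\mathcal S_t$ be the set of $\xi$ with objective at most $\bar\epsilon$. Put $B_t=c+\operatorname{diam}\mathcal S_t$, with $\operatorname{diam}\emptyset=0$.

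For any nonnegative input, $\epsilon_t\le\bar\epsilon$ implies that $\xi_t$ and $\hat\xi_t$ both lie in $\mathcal S_t$. The error bar is therefore valid, and (11) bounds its mean on $\mathcal D(\ell,N)$.

*Lower bound.* Take integers $0=s_0>s_1>\dots>s_{J+1}$, with gaps $\Delta_j=s_j-s_{j+1}$ to be chosen. Let $\phi$ be the continuous function with $\phi(s_{J+1})=1$ that is a multiple of $\rho_j^s$ on each $[s_{j+1},s_j]$. Then $\log\phi$ is convex. For $i\le i_J$, let $\phi_i$ be the largest multiple of $r_i^s$ lying below $\phi$.

For $1\le j\le J$, put $I_j=\{i_{j-1},\dots,i_j\}$. Comparing the slopes on the two sides of $s_j$ gives
$$\phi_i(s_j)=\phi(s_j)\quad(i\in I_j),\qquad \phi_i(s_j)\le\tau^{\min\Delta}\phi(s_j)\quad(i\notin I_j).$$
Consider the hidden input
$$u_s=FZ^s\xi=\sum_{i\le i_J}\phi_i(s)\operatorname{Re}(\gamma_i\omega_i^s).$$
Suppose that the $\gamma_i$ are bounded and $|\gamma_1|\asymp1$. Then
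$$|Z^{s_{J+1}}\xi|\lesssim1,\qquad|\xi|\gtrsim\phi(0)=\prod_j\rho_j^{\Delta_j},\tag{12}$$
and, for $0\le t\le\ell$ and $1\le j\le J$,
$$\frac{u_{s_j+t}}{\phi(s_j)}=\sum_{i\in I_j}\operatorname{Re}(\gamma_i\omega_i^{s_j}z_i^t)+O(\tau^{\min\Delta}).\tag{13}$$

Prescribe a sign for each $j\in\{1,\dots,J\}$. By maximality of $\mathcal G_{j-1}$, the band $I_j$ is not pinned. Hence some $\sum_{i\in I_j}\operatorname{Re}(c_i^jz_i^t)$ has the prescribed sign strictly on $[0,\ell-1]$. After a small perturbation all its coefficients are nonzero. Rescale these inputs successively by positive constants so that $|c^j_{i_j}|=|c^{j+1}_{i_j}|$ for $j<J$.

Set $\gamma_i=c_i^j\omega_i^{-s_j}$, using the least $j$ with $i\in I_j$. If $J=0$, set $\gamma_1=1$. The moduli $|\gamma_i|$ do not depend on the gaps.

Every coefficient in (13) is now the intended one, except that at $s_{j+1}$ the shared mode $i=i_j$ has coefficient $c_i^j\omega_i^{-\Delta_j}$ instead of $c_i^{j+1}$. If $\omega_i=-1$, the right parity of $\Delta_j$ makes these equal. Otherwise $\omega_i$ is not a root of unity, by Assumption 2(ii). The values of $\Delta_j$ that make the coefficients agree within any fixed tolerance then occur with bounded gaps.

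Consequently there is a constant $W_1$ with the following property. Given any integer targets $\Delta_j^0\ge2W_1$, we can choose $\Delta_j\in[\Delta_j^0-W_1,\Delta_j^0]$ so that $u$ has the prescribed strict sign on $[s_j,s_j+\ell-1]$ for $1\le j\le J$.

Put $\psi_s=cZ^s\xi$ on $[s_{J+1},0]$ and zero elsewhere, and let $d=(F\psi)^-$, $d'=(F\psi)^+$. Translate time so that $s_{J+1}$ becomes $n$ and $0$ becomes $T$. There is only one jump up to time $T$, and (12) gives $\sigma\le\sigma_0$ for a small constant $c$.

Now take all signs positive and all $\Delta_j^0=N-2\ell$. Successive starts of dry spells of $d$ are at most $N-\ell+1$ apart, so $d\in\mathcal D(\ell,N)$. Since $d'\ge0$, Lemma 2(b) and (12) give $\mathcal B(\ell,N)\gtrsim\Gamma^N$. ∎

### Proof of Theorem 4

The upper bound in (5) follows from (11) with $\xi=\hat\xi_t$ and $\bar\epsilon=\epsilon_t$.

For the lower bound, use the preceding construction with signs that alternate in $j$. Take $\Delta_j^0=2W_1$ for odd $j$ and $\Delta_j^0=N-2\ell-2W_1$ for even $j$. Two adjacent gaps total at most $N-2\ell$, so both $d$ and $d'$ belong to $\mathcal D(\ell,N)$. Lemma 2(a) and (12) give $\mathcal E(\ell,N)\gtrsim\Gamma_{\rm e}^N$.

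(a) A band of negative zeros is pinned exactly when it has at most $\ell-1$ members, because its own polynomial has positive coefficients. Hence $i_j=1+j(\ell-1)$, which gives the formula for $\Gamma$.

In the preceding construction take $\Delta_j=N-2\ell$, and write $u_s=(-1)^sf(s)$ with $f=\sum_{i\le i_J}\gamma_i\phi_i$. This time set $\gamma_1=1$ and determine the other $J(\ell-1)$ coefficients from
$$f(s_j+t)/\phi(s_j)=0,\qquad1\le t\le\ell-1,\quad1\le j\le J.$$
As $N\to\infty$, this system converges to $\sum_{i\in I_j}\gamma_ir_i^t=0$. The limit is block triangular with nonsingular Vandermonde diagonal blocks. For large $N$ the solution therefore exists and is bounded, so (12) holds.

The function $f$ involves at most $1+J(\ell-1)$ exponentials. By Descartes' rule, its prescribed zeros are simple and it has no others. Thus $f(s_j)f(s_j+\ell)$ has sign $(-1)^{\ell-1}$, and $u_{s_j}u_{s_j+\ell}<0$.

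The $\ell-1$ values of $u$ between these instants vanish. So $u$ has a nonnegative run and a nonpositive run of length $\ell$, starting at $s_j$ and $s_j+1$ in some order. Both $d$ and $d'$ then belong to $\mathcal D(\ell,N)$, and Lemma 2(a) gives $\mathcal E(\ell,N)\gtrsim\Gamma^N$.

(b) Both arguments satisfy $2\theta<\pi<3\theta$, so $\ell_*=4$. Choose the inner mode positive at times $0,1,2$ and the outer mode positive at times $3,4,5$, with $\alpha_1(2.5)=\alpha_2(2.5)$. For large $r_1/r_2$, their sum is positive at all six instants. The two circles together are therefore not pinned, so $\Gamma=r_1r_2$ and $\Gamma_{\rm e}=r_1$.

Use (E1) with the class $\mathcal D(6,N+6)$ and $L=N+6$. The hidden input $u_s=FZ^s(\hat\xi_t-\xi_t)$ is at least $-2\epsilon_t$ on one run of six instants in the window, and at most $2\epsilon_t$ on a second such run. We show that $\max_i\alpha_i(s)\lesssim\epsilon_t$ at some instant of the window.

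Since $3\theta>\pi$, there is $c>0$ such that any four consecutive samples of a unit sinusoid of either frequency include a value at least $c$ and a value at most $-c$. Take $r_2/r_1<c/2$. The desired bound then follows if either run contains four consecutive instants at which the same mode has amplitude at least $r_1/r_2$ times the other. This includes the case where one mode is absent.

Otherwise, let $s^*$ be the real time at which the amplitudes agree. At every integer other than $\lfloor s^*\rfloor$ and $\lfloor s^*\rfloor+1$, one mode dominates by that factor. Both runs must therefore lie within the eight instants from $\lfloor s^*\rfloor-3$ to $\lfloor s^*\rfloor+4$. They overlap in at least four consecutive instants, where $|u_s|\le2\epsilon_t$. Observability of the fourth-order pair $[Z,F]$ again gives the desired bound.

Propagating to the end of the window gives $|\hat\xi_t-\xi_t|\lesssim r_1^N\epsilon_t$. Since $\mathbb E\epsilon_t^2\lesssim\log N$, this proves (b). ∎
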